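\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{The price of selfish choices in deferred acceptance with short lists:\\ sharp bounds for large markets with balanced tiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the welfare of deferred acceptance when each doctor strategically chooses $K$ hospitals to list. We use the large market model of Beyhaghi, Saban and Tardos, in which each quality tier has equally many doctors and hospitals. They bounded the price of anarchy by $2$ for two tiers whose values differ by a factor of at least $e/(e-1)$. We show that the worst case for two tiers, over all values and list lengths, is exactly $(2e+2)/(2e-1)\approx1.676$. For any number of tiers and any values, we bound the price of anarchy by the positive root of $\rho^K=\rho^{K-1}+1$. This is $2$ for $K=1$, which is tight as the number of tiers grows, and the golden ratio for $K=2$. As $K$ grows, the worst case fraction of welfare lost is $(1+o(1))\ln K/K$, and two tiers of nearly equal value already attain this rate. For two tiers with a fixed ratio of values, the worst case loss is only $\Theta(e^{-\sqrt K})$.
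\end{abstract}

\section{Introduction}

Many centralized markets, such as those for medical residencies and school seats, are cleared by the deferred acceptance algorithm of Gale and Shapley \cite{GS}. Applicants in these markets rank only a few of the available positions. A doctor must therefore divide a short list among hospitals of her own level, ``reach'' hospitals that will probably reject her, and ``safe'' hospitals that she values less. She makes this choice without regard to the congestion she causes or the positions she leaves empty.

Beyhaghi, Saban and Tardos \cite{BST} proposed a model for measuring the cost of these choices. Doctors and hospitals are divided into a high and a low tier, and a partner from these tiers is worth $v$ and $1$ respectively. Their main welfare result \cite[Theorem 4.1]{BST} states that in a large market with equally many doctors and hospitals in each tier, and with $v\ge e/(e-1)$, the equilibrium achieves at least half of the optimal welfare. They leave open the right constant and the effect of adding tiers. Their guarantee is also the same for every list length $K$, so it does not tell a designer how many applications to allow. We address these three questions.

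\paragraph{Our Results.}
We keep the large market approximation and the welfare measure of \cite{BST}. We also keep the assumption that tiers are \emph{balanced}: each tier has the same size and the same value on both sides of the market. We allow any number of tiers, with arbitrary sizes and values. The price of anarchy is the worst ratio of the optimal welfare with full lists to the welfare of an equilibrium.

\paragraph{Worst case welfare.}
Let $\beta_K\in(0,1)$ solve $\beta=(1-\beta)^K$. Our first main result, Theorem~\ref{thm:main}, shows that every equilibrium loses at most a $\beta_K$ fraction of the optimal welfare. Equivalently, the price of anarchy is at most the positive root $\rho_K=1/(1-\beta_K)$ of $\rho^K=\rho^{K-1}+1$. For $K=1,2,3,5,10$ this gives the bounds $2$, $1.62$, $1.47$, $1.33$ and $1.20$.

Our second main result, Theorem~\ref{thm:exact}, determines the worst case over all list lengths. With two tiers it is exactly $(2e+2)/(2e-1)$, whether or not one assumes $v\ge e/(e-1)$. With an unrestricted number of tiers it is exactly $2$.

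\paragraph{Sensitivity to the length of the lists.}
Theorem~\ref{thm:rate} shows that $\beta_K$ is asymptotically sharp, including the leading constant: the worst case loss is $(1+o(1))\ln K/K$. Doctors who simply applied within their own tier would lose only $\Theta(e^{-\sqrt K})$, so the slower rate is due to strategic behavior. The example has two tiers of almost equal value. With two tiers this is necessary, since for fixed $v>1$ the worst case loss is again $\Theta(e^{-\sqrt K})$ (Proposition~\ref{prop:fixed}).

\paragraph{Related Literature.}
The closest work is \cite{BST}, from which we take the model and the two-tier equilibrium conditions. We know of no later improvement of its bound. That bound is obtained by comparing general lists with lists of length one. We instead bound the loss of the top $k$ tiers directly, for each $k$, which lets the guarantee improve with $K$. A factor of $2$ is also familiar for stable matchings in which both partners value a match equally \cite{ADN}.

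A number of papers take the short lists as given. Immorlica and Mahdian \cite{IM} study the incentives of the side that receives proposals, and Arnosti \cite{Arnosti} introduced the approximation used here. Beyhaghi and Tardos \cite{BT} study how limits on applications and interviews affect the size of the matching. The rate $e^{-\sqrt K}$ for a single tier is known; see Kanoria, Min and Qian \cite{KMQ}.

When lists are chosen strategically, a single doctor faces a portfolio problem of the kind studied by Chade and Smith \cite{CS}. Haeringer and Klijn \cite{HK} study the resulting game under complete information. Gimbert, Mathieu and Mauras \cite{GMM} study the existence and computation of equilibria under incomplete information. They also give a small example in which one of several identical schools becomes a safe choice, a role played by the low tier in Theorem~\ref{thm:rate}. Agarwal and Cole \cite{AC} construct approximate equilibria in a model with public ratings and private scores, using lists of length polylogarithmic in the size of the market. Our upper bounds concern all equilibria, with a list length independent of the market size.

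\section{Model}\label{sec:model}

There are $m$ tiers. Tier $i$ contains a mass $n_i>0$ of doctors and the same mass of hospitals, each with one position. A partner in tier $i$ is worth $v_i$ to an agent on either side, where $v_1>\dots>v_m>0$, and being unmatched is worth $0$. Preferences within a tier are independent and uniformly random, and do not affect values. Each doctor lists $K$ hospitals, hospitals rank all doctors truthfully, and doctor-proposing deferred acceptance is run. We write $N_k=n_1+\dots+n_k$.

The \emph{social welfare} $W$ is the total value obtained by doctors and hospitals. Its maximum is $\OPT=2\sum_i n_iv_i$, which deferred acceptance attains with full lists.

\paragraph{Equilibrium analysis.}
As in \cite{Arnosti,BST}, we work in the large market approximation, where the proposals reaching a hospital are Poisson and a doctor's applications succeed independently. All our results are about the following equations, which we take as the definition of the model.

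Let $\phi(t)=(1-e^{-t})/t$, with $\phi(0)=1$. Let $\lambda_{ij}\ge0$ be the expected number of proposals that a hospital in tier $j$ receives from doctors in tier $i$. Set $a_{0j}=1$ and
\begin{equation}\label{eq:ap}
a_{ij}=a_{i-1,j}\,e^{-\lambda_{ij}},\qquad p_{ij}=a_{i-1,j}\,\phi(\lambda_{ij}).
\end{equation}
Here $a_{ij}$ is the probability that the hospital is not taken by a doctor of the top $i$ tiers, and $p_{ij}$ is the probability that it accepts a proposal from tier $i$.

A list is a sequence of tiers $J=(j_1,\dots,j_K)$. A doctor in tier $i$ reaches its $k$th entry with probability $R_{ik}(J)=\prod_{l<k}(1-p_{ij_l})$, and her utility is $\sum_k R_{ik}(J)\,p_{ij_k}v_{j_k}$. We allow lists in any order. Moving an entry ahead of an adjacent entry of lower value never decreases utility, so some optimal list is sorted by value.

An \emph{equilibrium} consists of rates $\lambda_{ij}$ and, for each tier $i$, a distribution $\sigma_i$ over lists of maximum utility, such that
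\begin{equation}\label{eq:rates}
n_j\lambda_{ij}=n_i\,\mathbb E_{J\sim\sigma_i}\sum_{k:\,j_k=j}R_{ik}(J)\qquad\text{for all }i,j.
\end{equation}
Multiplying by $p_{ij}>0$ gives the equivalent condition
\begin{equation}\label{eq:flow}
n_j(a_{i-1,j}-a_{ij})=n_i\Pr[\text{a doctor of tier $i$ is matched in tier $j$}].
\end{equation}
For one tier this is the fixed point equation of \cite[Proposition 1]{BST}. Let $U_i$ be the utility of a doctor in tier $i$, and $q_i$ the probability that she is unmatched. Then
\begin{equation}\label{eq:W}
W=\sum_i n_i\bigl(U_i+v_i(1-q_i)\bigr).
\end{equation}

The function $\phi$ is continuous and strictly decreasing, and $e^t\phi(t)$ is strictly increasing. For $t>0$,
\begin{equation}\label{eq:phi}
e^{-t}\le\frac1{1+t}\le\phi(t)\le\frac1t,\qquad e^{-t/2}\le\phi(t)\le e^{-t/2+t^2/24}.
\end{equation}
The first chain uses $e^t\ge1+t$. The second uses $\phi(2u)=e^{-u}\sinh(u)/u$ and $1\le\sinh(u)/u\le e^{u^2/6}$. In particular, $a_{ij}\le p_{ij}\le a_{i-1,j}$.

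\paragraph{Two tiers.}
When $m=2$ we call the tiers high and low, and normalize $n_1=1$, $n_2=r$, $v_1=v>1$ and $v_2=1$. We abbreviate
\[
\lambda=\lambda_{11},\quad \lambda'=\lambda_{12},\quad s=\lambda_{21},\quad y=\lambda_{22},\qquad a=e^{-\lambda},\quad b=e^{-\lambda'},\quad w=a(1-e^{-s}).
\]
Thus $a$ and $b$ are the fractions of high and low hospitals that the high doctors leave free, and $w$ is the mass of low doctors matched to high hospitals. The welfare is
\begin{equation}\label{eq:W2}
W=2v(1-a)+(v+1)\bigl(r(1-b)+w\bigr)+2rb(1-e^{-y}).
\end{equation}

\section{Existence and Structure of Equilibrium}\label{sec:eq}

Existence for two tiers is shown in \cite{BST}. A standard fixed point argument gives it in general.

\begin{proposition}\label{prop:exist}
Every market of Section~\ref{sec:model} has an equilibrium, for every $K\ge1$.
\end{proposition}

We will not need uniqueness. The structural fact that we need concerns the quantity
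\[
x_i=\max_{j\le i}\frac{v_j\,p_{ij}}{v_i},
\]
the largest utility, relative to $v_i$, that a doctor in tier $i$ gets from one application at or above her own level. Even when $x_i$ is large she may stay unmatched, because she prefers to use her list for reach applications. This hurts the hospitals. The next lemma shows that she takes such a risk only if it pays her enough. We use the convention $0^0=1$.

\begin{lemma}\label{lem:doctor}
In an equilibrium, for every tier $i$, every $0\le\xi\le\min\{x_i,1\}$ and every $k\in\{0,\dots,K\}$,
\[
\frac{U_i}{v_i}\ \ge\ 1-(1-\xi)^k+(K-k)\,\xi\,q_i .
\]
\end{lemma}

\begin{proof}[Proof sketch]
Sending $k$ applications to the tier that defines $x_i$ earns at least $v_i(1-(1-\xi)^k)$. Each further slot is worth at least $v_i\xi q_i$, since that tier can be added as a last resort. Full proofs for this section are in Appendix~\ref{app:eq}.
\end{proof}

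\section{Equilibrium Efficiency}\label{sec:eff}

We begin with a single application per doctor, which turns out to be the worst case, and then treat general $K$. Full proofs are in Appendix~\ref{app:eff}.

\paragraph{Lists of length one.}

\begin{proposition}\label{prop:one}
With two balanced tiers and $K=1$, every equilibrium has $\OPT/W\le(2e+2)/(2e-1)$, for all $v>1$ and $r>0$.
\end{proposition}

\begin{proof}[Proof sketch]
If all high doctors apply high, they leave positions of total value $v/e$ free. This limits how many low doctors can be drawn away from their own tier. If some high doctors apply low, the equilibrium conditions force the two tiers of hospitals to receive proposals at almost the same rate, and the welfare is close to that of a single tier.
\end{proof}

\begin{proposition}\label{prop:cascade}
For $K=1$ and each $m\ge2$, there are equilibria of markets with $m$ balanced tiers and $v_1/v_2\ge e$ in which $\OPT/W$ is arbitrarily close to
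\[
\frac{2e+2m-2}{2e+m-3}.
\]
\end{proposition}

\begin{proof}[Proof sketch]
Make each tier much larger than the one above it. Choose the values so that the doctors of every tier but the first are just willing to apply one tier up. Almost all of them are rejected, and their own hospitals remain free to attract the next tier. For $m=2$ this is the limiting case of the examples with large $r$ tabulated in \cite{BST}.
\end{proof}

\paragraph{Lists of any length.}
Recall that $\beta_K$ is the unique solution of $\beta=(1-\beta)^K$ in $(0,1)$. It decreases with $K$, and $\beta_1=1/2$, $\beta_2=(3-\sqrt5)/2$ and $\beta_3<1/3$.

\begin{theorem}\label{thm:main}
In the large market model with any number of balanced tiers, of any sizes and values, and for every $K\ge1$, every equilibrium satisfies
\[
W\ \ge\ (1-\beta_K)\,\OPT .
\]
\end{theorem}

\begin{proof}[Proof sketch]
A doctor in tier $i$ and her partner together fall short of $2v_i$ by $v_iz_i$ in expectation, where $z_i=q_i+1-U_i/v_i$. We show that the average of $z_i$ over the top $k$ tiers is at most $2\beta_K$, for every $k$. If $x_k$ is large, Lemma~\ref{lem:doctor} bounds $z_k$ and we use induction. If $x_k$ is small, the hospitals in all of the top $k$ tiers are nearly full. They are filled by doctors of those tiers, so balance bounds the average directly.
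\end{proof}

Together these statements determine the worst case exactly.

\begin{theorem}\label{thm:exact}
In the large market model with two balanced tiers, the supremum of $\OPT/W$ over all $v>1$, $r>0$, $K\ge1$ and all equilibria is
\[
\frac{2e+2}{2e-1}\approx1.676 .
\]
The supremum is the same under the restriction $v\ge e/(e-1)$. If any number of balanced tiers is allowed, the supremum is $2$.
\end{theorem}

\begin{proof}
For two tiers, Proposition~\ref{prop:one} covers $K=1$. For $K\ge2$, Theorem~\ref{thm:main} gives the smaller bound $1/(1-\beta_2)=(1+\sqrt5)/2$. For any number of tiers it gives $1/(1-\beta_1)=2$. The lower bounds follow from Proposition~\ref{prop:cascade}, with $m=2$ and with $m\to\infty$.
\end{proof}

\paragraph{Remark.}
The benchmark \textsc{simple} of \cite{BST} has each doctor send one application to her own tier, and its welfare is $(1-1/e)\OPT$. By Theorem~\ref{thm:exact}, a two-tier equilibrium achieves at least an $\frac{e(2e-1)}{2(e^2-1)}>0.943$ fraction of this benchmark, and this constant is tight. The fraction obtained in \cite{BST} is $\frac{e}{2(e-1)}\approx0.79$.

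\section{Properties of Equilibria with Longer Lists}\label{sec:long}

We now ask how quickly the loss $1-W/\OPT$ vanishes as $K$ grows. For comparison, let $t_K$ solve $e^{-t}=(1-\phi(t))^K$, and set $\varepsilon_K=e^{-t_K}$. This is the loss when all doctors send all $K$ applications to their own tier. It satisfies $|t_K-\sqrt K|\le1$, so $\varepsilon_K=\Theta(e^{-\sqrt K})$. Full proofs for this section are in Appendix~\ref{app:long}.

\paragraph{Effect of nearly equal values.}

\begin{theorem}\label{thm:rate}
Let $\delta_K$ be the supremum of $1-W/\OPT$ over equilibria of large markets with balanced tiers and lists of length $K$. For all sufficiently large $K$,
\[
\frac{\ln K-3\ln\ln K-2}{K}\ \le\ \delta_K\ \le\ \beta_K\ \le\ \frac{\ln K}{K}.
\]
The lower bound holds already for two tiers, with $1<v\le1+2^{-K/2}$.
\end{theorem}

\begin{proof}[Proof sketch]
When $v$ is very close to $1$, high doctors spend almost their whole list on safe applications. We choose $v$ so that they leave a fraction $a\approx\ln K/K$ of the high hospitals free. A low doctor's application then succeeds with probability $a$ at a high hospital, and with somewhat larger probability at a low one. So no low doctor applies high, and the free high hospitals stay empty.
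\end{proof}

\paragraph{Effect of a fixed gap in values.}

\begin{proposition}\label{prop:fixed}
With two balanced tiers, for all $v>1$, $r>0$ and $K\ge1$, every equilibrium satisfies
\[
1-\frac{W}{\OPT}\ \le\ \frac{3v}{2(v-1)}\,\varepsilon_K .
\]
For each $v$ and $K$, the supremum of the left side over $r$ and over equilibria is at least $\varepsilon_K$.
\end{proposition}

In the range $v\ge e/(e-1)$ considered in \cite{BST}, strategic behavior therefore multiplies the loss $\varepsilon_K$ by at most $3e/2$, for every list length.

\section{Conclusion}

In large markets with balanced tiers, the length of the lists alone controls the worst case cost of selfish applications. We found the worst ratio over all list lengths, both for two tiers and for arbitrarily many, and the leading term of the worst loss for long lists.

Several questions remain. We do not know the exact price of anarchy for a fixed $K\ge2$, or for $K=1$ and a fixed number $m\ge3$ of tiers. Our results concern the limiting model, and it would be useful to have error bounds for finite markets. Finally, balance cannot simply be dropped, since a shortage of high hospitals can make the price of anarchy unbounded \cite{BST}. It would be interesting to quantify the effect of a moderate imbalance.

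\appendix

\section{Proofs on Existence and Structure}\label{app:eq}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
The conditions on tier $i$ involve only the doctors of the top $i$ tiers, so we treat the tiers in order. Fix the numbers $a_{i-1,j}$. Consider the compact convex set of pairs consisting of a vector of rates in $\prod_j[0,Kn_i/n_j]$ and a distribution over lists. Map such a pair to the set of all pairs whose rates are given by the right side of \eqref{eq:rates} divided by $n_j$, and whose distribution is supported on lists that are optimal under the old rates. The values of this correspondence are nonempty and convex. Its graph is closed, because $\phi$ is continuous. By Kakutani's theorem it has a fixed point, and a fixed point satisfies the conditions on tier $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:doctor}]
Choose $j\le i$ with $v_jp_{ij}\ge\xi v_i$. Keeping the acceptance probabilities of tier $i$ fixed, let $u_l$ be the largest utility of a list of length $l$. Then $0=u_0\le u_1\le\dots\le u_K=U_i$.

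The function $g(p)=1-(1-p)^k$ is nondecreasing and concave on $[0,1]$, with $g(0)=0$. Listing tier $j$ a total of $k$ times, and using $v_i/v_j\le1$, we get
\[
u_k\ \ge\ v_j\,g(p_{ij})\ \ge\ v_j\,g(\xi v_i/v_j)\ \ge\ v_i\,g(\xi).
\]

Let $J$ be a list in the support of $\sigma_i$, and let $q(J)$ be the probability that all its entries are rejected. We claim that
\[
u_{l+1}\ \ge\ u_l+q(J)\,\xi v_i\qquad(0\le l<K).
\]
This is clear if $q(J)=0$. Otherwise, the suffix of $J$ of length $l$ is reached with positive probability. Since $J$ is optimal, this suffix has utility $u_l$ as a list on its own. It is rejected entirely with probability at least $q(J)$. Appending tier $j$ to it therefore gives a list of length $l+1$ and utility at least $u_l+q(J)p_{ij}v_j$, which proves the claim.

Summing over $l=k,\dots,K-1$ gives $U_i\ge v_ig(\xi)+(K-k)q(J)\xi v_i$. The lemma follows by averaging over $J\sim\sigma_i$.
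\end{proof}

\section{Proofs on Efficiency of Equilibrium}\label{app:eff}

\subsection{Proof of Proposition~\ref{prop:one}}

Let $c=(2e-1)/(e+1)$, so that $1<c<1.194$. We must show that $W\ge c(v+r)$. Since $K=1$, the rate $\lambda$ is the fraction of high doctors who apply high, and $y$ is the fraction of low doctors who apply low. The other rates are $\lambda'=(1-\lambda)/r$ and $s=r(1-y)$.

\paragraph{Case 1: $\lambda=1$.}
Here $a=1/e$, $b=1$ and $w\le1/e$. A low doctor may apply low, so
\[
vw+ry\phi(y)=rU_2\ge r\phi(y).
\]
Hence $r(1-y)\phi(y)\le vw\le v/e$, and therefore
\[
vw=c\,vw-(c-1)vw\ \ge\ cr(1-y)\phi(y)-(c-1)v/e .
\]
The constant $c$ satisfies $2(1-1/e)-(c-1)/e=c$ and $(2-c)/c=3/(2e-1)$. So \eqref{eq:W2} gives
\[
W\ \ge\ 2v(1-1/e)+vw+2ry\phi(y)\ \ge\ cv+cr\,\phi(y)\Bigl(1+\frac{3y}{2e-1}\Bigr).
\]
By \eqref{eq:phi} and convexity of the exponential, $1/\phi(y)\le e^{y/2}\le1+(\sqrt e-1)y$ for $y\in[0,1]$. Since $\sqrt e-1<2/3<3/(2e-1)$, we conclude that $W\ge cv+cr$.

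\paragraph{Case 2: $\lambda<1$.}
We have $\lambda>0$, since otherwise a high doctor would gain by applying high. So the high doctors are indifferent:
\begin{equation}\label{eq:high}
v\phi(\lambda)=\phi(\lambda').
\end{equation}
As $v>1$, this gives $\lambda'<\lambda$. As $e^t\phi(t)$ is increasing, it also gives
\[
va=\frac{v\phi(\lambda)}{e^{\lambda}\phi(\lambda)}<\frac{\phi(\lambda')}{e^{\lambda'}\phi(\lambda')}=b .
\]
Consequently $y>0$, since otherwise a low doctor would gain by applying low. Thus
\begin{equation}\label{eq:low}
va\,\phi(s)\le b\,\phi(y),\qquad\text{with equality if }s>0 .
\end{equation}
If $s>0$, the equality and $va<b$ imply $s<y$. So all four rates lie in $[0,1]$.

Let $\Lambda_1=\lambda+s$ and $\Lambda_2=\lambda'+y$ be the total proposal rates at high and low hospitals. They satisfy $\Lambda_1+r\Lambda_2=1+r$. Let $h(t)=\ln\phi(t)+t/2$, which lies in $[0,1/24]$ for $t\in[0,1]$ by \eqref{eq:phi}. Dividing \eqref{eq:low} by \eqref{eq:high} and taking logarithms gives
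\[
\Lambda_2-\Lambda_1\ \le\ 2\bigl(h(y)-h(s)+h(\lambda)-h(\lambda')\bigr),
\]
with equality if $s>0$. The right side lies in $[-1/6,1/6]$. If $s=0$, then $y=1$ and $\Lambda_2>\Lambda_1$. In both cases $|\Lambda_1-\Lambda_2|\le1/6$. Since $1$ is a weighted average of $\Lambda_1$ and $\Lambda_2$, both lie in $[5/6,7/6]$.

On this interval the concave function $1-e^{-t}$ lies above its chord. So the total mass of matches satisfies
\[
T=(1-e^{-\Lambda_1})+r(1-e^{-\Lambda_2})\ \ge\ (1+r)\bigl(1-e^{-1}\cosh(1/6)\bigr)\ >\ 0.62\,(1+r).
\]
A match is worth $2$, plus $v-1$ for each high agent in it. A high doctor is matched with probability at least $\phi(\lambda)\ge1-1/e>0.632$. A high hospital is matched with probability at least $1-e^{-5/6}>0.565$. Therefore
\[
W\ \ge\ 1.24\,(1+r)+1.197\,(v-1)\ \ge\ c\,(v+r).
\]
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:cascade}}

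Take $t$ large enough that $e^{-t}\le\phi(t)^{m-1}$. Set
\[
n_i=t^{i-1},\qquad v_1=1,\qquad v_i=e^{-1}\phi(t)^{i-1}\quad(i\ge2).
\]
Let the doctors of tier $1$ apply to tier $1$, and those of tier $i\ge2$ to tier $i-1$. Then $\lambda_{11}=1$, $\lambda_{i,i-1}=t$, and all other rates are $0$.

A doctor in tier $1$ gets $1-1/e$, and no other tier is worth more than $1/e$. A doctor in tier $i\ge2$ gets $v_{i-1}p_{i,i-1}=v_i$. She would get $v_j\le v_i$ from a tier $j\ge i$, and at most $e^{-1-t}\le v_m\le v_i$ from a tier $j\le i-2$. So this is an equilibrium.

Let $t\to\infty$. For $i\ge2$ we have $n_iU_i=n_iv_i\to1/e$ and $1-q_i\le\phi(t)\to0$. By \eqref{eq:W},
\[
W\to2\Bigl(1-\frac1e\Bigr)+\frac{m-1}{e},\qquad \OPT\to2+\frac{2(m-1)}{e},
\]
which gives the stated ratio. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Fix an equilibrium. Write $\beta=\beta_K$ and $z_i=q_i+1-U_i/v_i$. By \eqref{eq:W},
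\begin{equation}\label{eq:loss}
\OPT-W=\sum_i n_iv_iz_i .
\end{equation}
Define a threshold $\gamma>\beta$ by
\[
\gamma=1\quad\text{if }K=1,\qquad\qquad \gamma=2\beta-\beta^2\quad\text{if }K\ge2 .
\]
For $K\ge2$ we have $1-\gamma=(1-\beta)^2$, and so $(1-\gamma)^{K/2}=\beta$. It follows that for every $K\ge1$ the convex function $\xi+(1-\xi)^K$ equals $2\beta$ at both $\xi=\beta$ and $\xi=\gamma$. Hence
\begin{equation}\label{eq:convex}
\xi+(1-\xi)^K\le2\beta\qquad\text{for }\beta\le\xi\le\gamma .
\end{equation}

\begin{lemma}\label{lem:large}
If $x_i\ge\gamma$, then $z_i\le2\beta$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:doctor} with $\xi=\gamma$ and $k=\lfloor K/2\rfloor$ gives
\[
z_i\ \le\ (1-\gamma)^k+q_i\bigl(1-(K-k)\gamma\bigr).
\]
For $K=1$ the right side is $1=2\beta$. For $K\ge2$, Bernoulli's inequality gives $1-K\gamma/2\le(1-\gamma)^{K/2}=\beta$. If $K$ is even, both terms are therefore at most $\beta$. If $K\ge3$ is odd, then
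\[
(1-\gamma)^k=\frac{\beta}{1-\beta},\qquad 1-(K-k)\gamma\ \le\ \beta-\frac\gamma2=\frac{\beta^2}{2}.
\]
In this case $\beta<1/3$, so $z_i\le\frac32\beta+\frac16\beta<2\beta$.
\end{proof}

The next lemma is where we use that the tiers are balanced.

\begin{lemma}\label{lem:count}
For every $k$,
\[
\text{\rm(a)}\ \ \sum_{i\le k}n_iq_i\le\sum_{j\le k}n_ja_{kj},\qquad\qquad
\text{\rm(b)}\ \ \sum_{i\le k}n_i\Bigl(1-\frac{U_i}{v_i}\Bigr)\le x_kN_k .
\]
\end{lemma}

\begin{proof}
Summing \eqref{eq:flow} over $i\le k$ and over all $j$, first with weight $1$ and then with weight $v_j$, gives
\[
\sum_{i\le k}n_i(1-q_i)=\sum_{j=1}^m n_j(1-a_{kj}),\qquad
\sum_{i\le k}n_iU_i=\sum_{j=1}^m n_jv_j(1-a_{kj}).
\]
Dropping the terms with $j>k$ from the first identity proves (a).

For (b), let $D_k=\sum_{i\le k}n_i(v_i-U_i)$, with $D_0=0$. Dropping the terms with $j>k$ from the second identity, and using $a_{kj}\le p_{kj}$, we get
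\[
D_k\ \le\ \sum_{j\le k}n_jv_ja_{kj}\ \le\ x_kv_kN_k .
\]
Moreover $D_l\ge0$ for every $l$. Indeed, the doctors of the top $l$ tiers occupy hospitals of mass at most $N_l$, and such hospitals have total value at most $\sum_{j\le l}n_jv_j$. Summation by parts now gives
\[
\sum_{i\le k}n_i\Bigl(1-\frac{U_i}{v_i}\Bigr)=\sum_{i\le k}\frac{D_i-D_{i-1}}{v_i}
=\frac{D_k}{v_k}-\sum_{i<k}\Bigl(\frac1{v_{i+1}}-\frac1{v_i}\Bigr)D_i\ \le\ x_kN_k .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:small}
If $x_k\le\gamma$, then $\sum_{i\le k}n_iz_i\le2\beta N_k$.
\end{lemma}

\begin{proof}
For $i\le k$ let $\xi_i=\min\{x_i,x_{i+1},\dots,x_k\}$, so that $\xi_i\le\gamma\le1$. If $j\le l\le k$, then $a_{kj}\le a_{lj}\le p_{lj}\le x_l$. Thus $a_{kj}\le\xi_j$, and Lemma~\ref{lem:count}(a) gives
\begin{equation}\label{eq:prefix}
\sum_{i\le k}n_iz_i\ \le\ \sum_{i\le k}n_i\Bigl(\xi_i+1-\frac{U_i}{v_i}\Bigr).
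\end{equation}
Let $k_0$ be the largest index $l\le k$ with $x_l<\beta$, or $k_0=0$ if there is none.

For $i\le k_0$ we have $\xi_i<\beta$. If $k_0>0$, then by Lemma~\ref{lem:count}(b) applied to $k_0$, these indices contribute at most $\beta N_{k_0}+x_{k_0}N_{k_0}\le2\beta N_{k_0}$ to the right side of \eqref{eq:prefix}.

For $k_0<i\le k$ we have $\beta\le\xi_i\le\gamma$ and $\xi_i\le x_i$. Lemma~\ref{lem:doctor}, with its integer parameter equal to $K$, gives $1-U_i/v_i\le(1-\xi_i)^K$. By \eqref{eq:convex}, such an index contributes at most $2\beta n_i$. Adding the contributions proves the lemma.
\end{proof}

We now show by induction on $k$ that $\sum_{i\le k}n_iz_i\le2\beta N_k$, the case $k=0$ being trivial. If $x_k\le\gamma$, this is Lemma~\ref{lem:small}. Otherwise it follows from the bound for $k-1$ and Lemma~\ref{lem:large}. Setting $v_{m+1}=0$ and using \eqref{eq:loss}, we obtain
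\[
\OPT-W=\sum_{k=1}^m(v_k-v_{k+1})\sum_{i\le k}n_iz_i\ \le\ 2\beta\sum_{k=1}^m(v_k-v_{k+1})N_k=\beta\,\OPT .
\]
This proves Theorem~\ref{thm:main}. \qed

\section{Appendix to Section~\ref{sec:long}}\label{app:long}

\subsection{Proof of Theorem~\ref{thm:rate}}

The bound $\delta_K\le\beta_K$ is Theorem~\ref{thm:main}. If $K\ge3$ and $\beta_K>\ln K/K$, then $\beta_K\le e^{-K\beta_K}<1/K$, a contradiction. This proves the upper bounds.

For the lower bound we use the two-tier best response calculation of \cite{BST}. Suppose a doctor is accepted with probability $p$ by high hospitals and with probability $p'>p$ by low ones. Listing $l$ high hospitals followed by $K-l$ low ones gives her
\[
f(l)=v-(v-1)(1-p)^l-(1-p)^l(1-p')^{K-l},
\]
and hence
\begin{equation}\label{eq:diff}
f(l+1)-f(l)=(1-p)^l\Bigl[(v-1)p-(1-p')^{K-l-1}(p'-p)\Bigr].
\end{equation}
The bracket is nonincreasing in $l$. If it vanishes at $l=L$, then both $L$ and $L+1$ are optimal. If it is nonpositive at $l=0$, then $0$ is optimal.

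From now on $K$ is sufficiently large. Set
\[
r=\frac1{\ln K},\qquad a=\frac{\ln K-3\ln\ln K}{K},\qquad \lambda=\ln\frac1a,\qquad p=\phi(\lambda).
\]
Then $\lambda\le\ln K$ and $a/r\le1/2$. By \eqref{eq:phi}, $1/(1+\lambda)\le p\le1/\lambda<1/2$.

\paragraph{High doctors.}
Let $L$ be the integer with $(1-p)^{L+1}<a\le(1-p)^L$. Then $0\le L\le\lambda/p=O(\ln^2K)$, so $L+1<K$. Let the high doctors mix the sorted lists with $L$ and $L+1$ high entries, with weights chosen so that all high entries are rejected with probability exactly $a$. Then \eqref{eq:flow} holds for $i=j=1$.

Let $\mu(t)$ be the probability that a high doctor is matched low when low hospitals accept her with probability $\phi(t)$. This function is continuous, $\mu(0)=a$, and $\mu(t)\to0$ as $t\to\infty$. So there is $\lambda'>0$ with $r(1-e^{-\lambda'})=\mu(\lambda')$, which is \eqref{eq:flow} for $i=1$, $j=2$. Put $b=e^{-\lambda'}$ and $p'=\phi(\lambda')<1$. Since $\mu(\lambda')\le a$, we have $p'\ge b\ge1-a/r\ge1/2$. Both lists contain a low entry, so $\mu(\lambda')\ge ap'\ge a/2$. Hence
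\begin{equation}\label{eq:b}
\frac{a}{2r}\le1-b\le\frac ar .
\end{equation}
None of these choices depends on $v$. We now define
\[
v=1+(1-p')^{K-L-1}\,\frac{p'-p}{p}.
\]
Then $0<v-1\le2^{-(K-L-1)}(1+\lambda)\le2^{-K/2}$. The bracket in \eqref{eq:diff} vanishes at $L$, so the high doctors play best responses.

\paragraph{Low doctors.}
Let every low doctor list $K$ low hospitals, so that $s=0$. By the intermediate value theorem there is $y>0$ with
\[
b(1-e^{-y})=1-(1-b\phi(y))^K,
\]
which is \eqref{eq:flow} for $i=j=2$. A low doctor is accepted with probability $a$ by high hospitals and $P=b\phi(y)$ by low ones, where
\begin{equation}\label{eq:P}
(1-P)^K=1-b+be^{-y}.
\end{equation}

We claim that $P\ge a+1/K$. Suppose not. Then $P\le\ln K/K$, and \eqref{eq:phi} gives $1+y\ge b/P\ge K/(2\ln K)$. So $e^{-y}\le1/K$. By \eqref{eq:b}, the right side of \eqref{eq:P} is at most $a/r+1/K\le2\ln^2K/K$. On the other hand, since $K(a+1/K)^2\to0$, the left side is at least
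\[
(1-a-1/K)^K=(1-o(1))\,e^{-Ka-1}=(1-o(1))\,\frac{\ln^3K}{eK}.
\]
This is a contradiction for large $K$, which proves the claim.

By \eqref{eq:b} and \eqref{eq:P}, we have $(1-P)^{K-1}\ge1-b\ge a/2$. So the bracket in \eqref{eq:diff} for a low doctor at $l=0$ is
\[
(v-1)a-(1-P)^{K-1}(P-a)\ \le\ a\Bigl(2^{-K/2}-\frac1{2K}\Bigr)<0 .
\]
The low doctors also play a best response, and we have an equilibrium.

\paragraph{Welfare.}
A mass $a$ of high hospitals is unmatched, so $W\le2v(1+r-a)$, while $\OPT\ge2(1+r)$. Since $ar\le1/K$,
\[
\frac W{\OPT}\ \le\ v\Bigl(1-\frac a{1+r}\Bigr)\ \le\ 1-a+ar+2^{-K/2}\ \le\ 1-a+\frac2K .
\]
This is the stated lower bound on the loss. \qed

\subsection{Proof of Proposition~\ref{prop:fixed}}

We first record the facts about $\varepsilon_K$. As $t$ runs over $[0,\infty)$, the function $e^{-t}$ decreases from $1$ to $0$, and $(1-\phi(t))^K$ increases from $0$ to $1$. So $t_K$ is well defined, and for every $t\ge0$,
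\begin{equation}\label{eq:cross}
\min\bigl\{e^{-t},(1-\phi(t))^K\bigr\}\ \le\ \varepsilon_K\ \le\ \max\bigl\{e^{-t},(1-\phi(t))^K\bigr\}.
\end{equation}
By \eqref{eq:phi}, the quantity $t_K/K=-\ln(1-\phi(t_K))$ is at least $1/(1+t_K)$, and it is at most $1/(t_K-1)$ if $t_K>1$. Thus $t_K(t_K-1)\le K\le t_K(t_K+1)$, which gives $|t_K-\sqrt K|\le1$.

Now fix an equilibrium. A high doctor is matched high with probability $1-a$, and she could list only high hospitals. So
\[
v\bigl(1-(1-\phi(\lambda))^K\bigr)\ \le\ U_1\ \le\ v(1-a)+a .
\]
Hence $(1-1/v)a$ is at most $(1-\phi(\lambda))^K$. It is also at most $a=e^{-\lambda}$, so \eqref{eq:cross} gives $a\le\frac v{v-1}\varepsilon_K$.

A low doctor could list only low hospitals. By concavity of $p\mapsto1-(1-p)^K$,
\[
vw+rb(1-e^{-y})=rU_2\ \ge\ r\bigl(1-(1-b\phi(y))^K\bigr)\ \ge\ rb\bigl(1-(1-\phi(y))^K\bigr).
\]
It follows that $rbe^{-y}\le vw+rb\min\{e^{-y},(1-\phi(y))^K\}\le vw+r\varepsilon_K$.

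By \eqref{eq:W2}, $W\ge2v(1-a)+vw+2r(1-be^{-y})$. Using $w\le a$, we get
\[
\OPT-W\ \le\ 2va+vw+2r\varepsilon_K\ \le\ 3va+2r\varepsilon_K\ \le\ \frac{3v}{2(v-1)}\,\varepsilon_K\,(2v+2r),
\]
which is the upper bound.

For the lower bound, a high doctor lists at most $K$ high hospitals, so $a\ge(1-\phi(\lambda))^K$. By \eqref{eq:cross}, $a\ge\varepsilon_K$. The matches that involve a low agent have mass at most $2r$, so $W\le2v(1-\varepsilon_K)+2r(v+1)$. An equilibrium exists for every $r$ by Proposition~\ref{prop:exist}, and letting $r\to0$ completes the proof. \qed

\end{document}
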